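# A SHARP ENVELOPE CONDITION FOR CONSISTENT VARIABLE SELECTION IN CENSORED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Zhou and Li (2013) proved selection consistency for censored quantile regression at a single level, using dimension reduction and smoothness over the whole covariate space. We study how far these conditions can be relaxed. We assume a fixed number of bounded covariates with an atomless joint law, conditionally independent censoring, and standard density and positivity conditions. Let the conditional laws of the survival and censoring times be Hölder continuous in $\mathbf x$ up to errors bounded by multiples of given Hölder envelopes $a(\mathbf x)$ and $b(\mathbf x)$. We prove that the $j$th covariate can be selected consistently if and only if every linear function dominated by $ab$ has zero $j$th coefficient. For a design density bounded above and below on a cube, regularity at one unknown point therefore suffices when the two Hölder exponents there sum to more than one. It does not suffice when the sum is at most one, even if the point and a single index are known. When the point is unknown, selection can be consistent although no estimator of a slope attains any prescribed rate, even pointwise. When it is known and each exponent is at most one, we find the minimax signal strength under uniform regularity conditions.

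*Key words and phrases:* Baire category, conditional Nelson–Aalen estimator, minimax rate, quantile regression, selection consistency, survival analysis.

## 1. Introduction

A prognostic factor may matter for patients with short survival and be irrelevant for the others. Quantile regression allows one to ask which covariates act on a given quantile without modeling the rest of the distribution. Right censoring complicates the question. When censoring depends on the covariates, the quantile is identified through the hazard at all earlier times, about which the model says little.

Existing selection methods therefore add assumptions. Shows, Lu and Zhang (2010) take censoring to be independent of the covariates. Zheng, Peng and He (2018), following Portnoy (2003) and Peng and Huang (2008), assume linearity at the lower quantile levels as well. Wang, Zhou and Li (2013), hereafter WZL, need neither restriction. They combine the locally weighted estimator of Wang and Wang (2009) with dimension reduction and the adaptive lasso, and prove that the true model is selected with probability tending to one. They require the survival law to depend on indices that are estimable at the root-$n$ rate, and both conditional laws to be twice differentiable in the covariates. Similar smoothness is assumed by Leng and Tong (2013).

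Selection consistency is a pointwise property: the law stays fixed as $n$ grows. Minimax lower bounds, such as those of Robins and Ritov (1997) and Robins et al. (2009), let the law change with $n$ and so do not show which assumptions it needs. The relevant theory begins with the topological criterion for consistent testing of Dembo and Peres (1994); see also Devroye and Lugosi (2002). The closest recent work concerns conditional independence. Boeken et al. (2026) show that it has no consistent finite-precision test in general, but has one when either conditional law is equicontinuous in the conditioning variable. Sutherland (2026) also studies the failure of pointwise testability for that hypothesis. To our knowledge, the boundary between no regularity and regularity everywhere has not been located for a regression coefficient.

We locate this boundary for censored quantile regression, with a fixed number of bounded covariates and under assumptions B1–B3 below. There are three results. First, we describe the roughness of the survival and censoring laws by two envelope functions. For any atomless design, we show that a covariate can be selected consistently exactly when no linear function involving it fits under the product of the envelopes. Second, for designs with a density bounded above and below on a cube, regularity at a single unknown point suffices if and only if the two Hölder exponents there sum to more than one. This threshold does not depend on the dimension, and dimension reduction does not lower it. Third, we separate selection from rates of estimation. WZL derive selection consistency from the rate of an initial estimator, but when the regular point is unknown no rate is attainable. When the point is known and each exponent is at most one, we obtain the exact minimax rate under uniform regularity conditions.

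Several of our tools are borrowed. The search through an increasing sequence of compact models and the use of Baire's theorem come from the testing literature above. Perturbing two nuisance functions in a correlated way, so that their product biases the target, is the device of Robins and Ritov (1997) and Robins et al. (2009). Ritov and Bickel (1990) showed that semiparametric functionals can lack pointwise rates.

## 2. Limits of Variable Selection for Censored Quantile Regression

### 2.1. Model setup

Let $T$ be the survival time or a transformation of it, $C$ the censoring time, and $\mathbf x\in R^p$ a covariate vector with first element 1. Put $d=p-1\ge1$. We observe $n$ independent copies of $(\mathbf x,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The law of $\mathbf x$ is $\mu$, with support $\mathcal X$. Let $S(t|\mathbf x)$, $K(t|\mathbf x)$ and $H(t|\mathbf x)$ be the conditional survival functions of $T$, $C$ and $Y$. For a fixed $0<\tau<1$, the model is

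$$S(\mathbf x^T\boldsymbol\beta_0|\mathbf x)=1-\tau,\qquad \mathbf x\in\mathcal X. \tag{2.1}$$

A selection rule is a sequence of data-dependent, possibly randomized, sets $\widehat{\mathcal A}_n\subset\{1,\dots,p\}$. Covariate $j$ is *selectable* on a class of laws if some rule satisfies

$$P\{I(j\in\widehat{\mathcal A}_n)=I(\beta_{0j}\ne0)\}\to1$$

for every $P$ in the class. This is the sense of consistency in Theorem 2 of WZL.

For a continuous $\omega:\mathcal X\to[0,\infty)$, define the space of *hidden directions*

$$\mathcal V(\omega)=\{\mathbf v\in R^p:\ |\mathbf x^T\mathbf v|\le M\omega(\mathbf x)\text{ on }\mathcal X\text{ for some }M<\infty\}. \tag{2.2}$$

### 2.2. Variable selection via local hazards

For a law $Q$ of $(Y,\delta)$, let $H_Q(t)=Q(Y>t)$ and $N_Q(t)=Q(Y\le t,\delta=1)$. Define

$$\Lambda_Q(t)=\int_{(-\infty,t]}\frac{dN_Q(u)}{H_Q(u-)},\qquad R_Q(t)=H_Q(t)^2\{\Lambda_Q(t)+\log(1-\tau)\},$$

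with $R_Q(t)=0$ if $H_Q(t)=0$. Under independent censoring with continuous laws, $R_Q$ is nonpositive before the $\tau$th quantile of $T$ and nonnegative after it. The evidence against $t$ being that quantile is thus measured by

$$D_Q(t)=\max\Big\{0,\ \sup_{u\le t}R_Q(u),\ \sup_{u\ge t}\{-R_Q(u)\}\Big\}.$$

Partition $\{1\}\times R^d$ into dyadic cubes of side $h_n\in[n^{-1/(2d)},2n^{-1/(2d)})$. Let $\widehat Q_i$ be the empirical law of $(Y,\delta)$ in the cube containing $\mathbf x_i$, and write $\widehat D_i=D_{\widehat Q_i}$. The hazard estimate used here is a histogram version of that of Beran (1981). For an integer $k\ge1$, let

$$\mathcal B_{n,k}=\{\boldsymbol\beta\in n^{-1}\mathbb Z^p:\ \text{for each }j,\ \beta_j=0\text{ or }1/k\le|\beta_j|\le k\}.$$

The unpenalized estimator $\widetilde{\boldsymbol\beta}$ minimizes $\sum_i\widehat D_i(\mathbf x_i^T\boldsymbol\beta)$ over $\mathcal B_{n,n}$.

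For selection, fix a family $\Omega$ of nonnegative continuous functions on $\mathcal X$ that is compact in the uniform norm. Its members are candidate shapes for the bias caused by pooling within cubes. Put

$$\mathcal L_n(\boldsymbol\beta,k)=\min_{\omega\in\Omega}\ \frac1n\sum_{i=1}^n\big\{\widehat D_i(\mathbf x_i^T\boldsymbol\beta)-k\,\omega(\mathbf x_i)\big\}_+ . \tag{2.3}$$

Let $\widehat k$ be the smallest $k\le n$ for which $\min_{\boldsymbol\beta\in\mathcal B_{n,k}}\mathcal L_n(\boldsymbol\beta,k)\le1/\log n$, and let $\widehat{\boldsymbol\beta}$ be a corresponding minimizer. If there is no such $k$, set $\widehat{\boldsymbol\beta}=\mathbf 0$. Ties are broken lexicographically. We select $\{j:\widehat\beta_j\ne0\}$.

### 2.3. Asymptotic properties

Let the *envelopes* $a$ and $b$ be nonnegative Hölder continuous functions on $\mathcal X$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_V$ for the total variation of a function of $t$. The constants $L<\infty$, $c>0$ and $s\in(0,1]$ below are unknown and may depend on the law.

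**B1** The support $\mathcal X$ is compact and spans $R^p$. Given $\mathbf x$, the times $T$ and $C$ are independent with continuous distribution functions, and $T$ has a density bounded by $L$.

**B2** For all $\mathbf x\in\mathcal X$, $H(\mathbf x^T\boldsymbol\beta_0+c\,|\mathbf x)\ge c$, and $|S(\mathbf x^T\boldsymbol\beta_0+u|\mathbf x)-(1-\tau)|\ge c|u|$ for $|u|\le c$.

**B3** For all $\mathbf x,\mathbf x'\in\mathcal X$,

$$\sup_t|S(t|\mathbf x')-S(t|\mathbf x)|\le L\{a(\mathbf x)+\|\mathbf x'-\mathbf x\|^s\},$$

$$\|K(\cdot|\mathbf x')-K(\cdot|\mathbf x)\|_V\le L\{b(\mathbf x)+\|\mathbf x'-\mathbf x\|^s\}.$$

For fixed $\mu$, let $\mathcal P(a,b)$ be the class of laws satisfying (2.1) and B1–B3 for some $\boldsymbol\beta_0$, $L$, $c$ and $s$.

**Remark 1** *Assumption B2 asks for follow-up beyond the quantile and a positive slope at it. In B3, the choice $a\equiv0$ means that the survival law is Hölder continuous of some order, while $a\equiv1$ imposes nothing. An envelope that vanishes at a single point allows the law to be discontinuous elsewhere.*

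We first give the positive result.

**Theorem 1** *Suppose (2.1), B1 and B2 hold.*

*(i) Almost surely, $\widetilde{\boldsymbol\beta}\to\boldsymbol\beta_0$.*

*(ii) Suppose also that B3 holds, that $ab$ is bounded by a multiple of some member of $\Omega$, and that $v_j=0$ for every $\mathbf v\in\bigcup_{\omega\in\Omega}\mathcal V(\omega)$. Then, almost surely, $\widehat\beta_j\to\beta_{0j}$ and $I(\widehat\beta_j\neq0)=I(\beta_{0j}\ne0)$ for all large $n$.*

The converse applies to all rules, including those that know $\mu$, $a$ and $b$.

**Theorem 2** *Suppose that $\mu$ is atomless with compact support spanning $R^p$, and that some $\mathbf v\in\mathcal V(ab)$ has $v_j\ne0$. Let $0<\pi\le1$. If a rule satisfies*

$$\limsup_{n\to\infty}P(j\in\widehat{\mathcal A}_n)\ge\pi \tag{2.4}$$

*for every $P\in\mathcal P(a,b)$ with $\beta_{0j}\ne0$, then it satisfies (2.4) for some $P\in\mathcal P(a,b)$ with $\beta_{0j}=0$. This remains true if the class is restricted to laws whose conditional densities are jointly continuous and infinitely differentiable in $t$, and whose censoring rate is below any given positive number.*

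Taking $\Omega=\{ab\}$ and $\pi=1$ gives the characterization.

**Corollary 1** *For $\mu$ as in Theorem 2, covariate $j$ is selectable on $\mathcal P(a,b)$ if and only if $v_j=0$ for every $\mathbf v\in\mathcal V(ab)$.*

**Remark 2** *The obstruction is not a lack of identification, since $\widetilde{\boldsymbol\beta}$ is consistent on every $\mathcal P(a,b)$. Pooling biases the local quantile by at most order $a(\mathbf x)b(\mathbf x)$, up to a negligible term. This bias vanishes as the cubes shrink, but it can do so arbitrarily slowly, and meanwhile it can imitate any hidden direction. By Theorem 2, a hidden direction with $v_j\neq0$ also rules out consistent tests of $\beta_{0j}=0$ at any pointwise asymptotic level below one.*

### 2.4. Regularity at a single point

In this subsection $\mathcal X=\{1\}\times[0,1]^d$, and $\mu$ has a density bounded away from zero and infinity. For $\mathbf z\in\mathcal X$ and $\alpha,\gamma\ge0$, put

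$$\mathcal P_{\mathbf z}(\alpha,\gamma)=\mathcal P(\|\cdot-\mathbf z\|^\alpha,\ \|\cdot-\mathbf z\|^\gamma),$$

where an exponent of zero gives the constant envelope 1. For $\alpha,\gamma\le1$, the triangle inequality shows that B3 follows from the usual Hölder conditions at the one point $\mathbf z$:

$$\sup_t|S(t|\mathbf x)-S(t|\mathbf z)|\le L\|\mathbf x-\mathbf z\|^\alpha,\qquad \|K(\cdot|\mathbf x)-K(\cdot|\mathbf z)\|_V\le L\|\mathbf x-\mathbf z\|^\gamma. \tag{2.5}$$

**Theorem 3** *(i) Let $\Omega=\{\ell(\|\cdot-\mathbf z\|):\mathbf z\in\mathcal X\}$, where $\ell(r)=r/\log(e+1/r)$ and $\ell(0)=0$. If the law belongs to $\mathcal P_{\mathbf z}(\alpha,\gamma)$ for some $\mathbf z$ and some $\alpha,\gamma$ with $\alpha+\gamma>1$, then almost surely $\{j:\widehat\beta_j\ne0\}=\{j:\beta_{0j}\ne0\}$ for all large $n$.*

*(ii) If $\alpha+\gamma\le1$, no covariate $j\ge2$ is selectable on $\mathcal P_{\mathbf z}(\alpha,\gamma)$. This holds even if $\mathbf z$ is known and the laws of $T$ and $C$ are known to depend on $\mathbf x$ only through $x_j$.*

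*(iii) Let $\alpha,\gamma\ge0$ and $j\ge2$. For every estimator $\check\beta_j$ and every positive sequence $r_n\to0$, some $P\in\bigcup_{\mathbf z}\mathcal P_{\mathbf z}(\alpha,\gamma)$ satisfies $\limsup_nP(|\check\beta_j-\beta_{0j}|>r_n)=1$.*

The rule in (i) uses none of $\mathbf z$, $\alpha$ and $\gamma$. In (ii), the dimension reduction assumption of WZL holds with one known index.

Knowing $\mathbf z$ restores a rate. Let $\mathcal U$ consist of the laws that satisfy (2.1), B1, B2 and (2.5) with fixed $L$ and $c$, together with $\|\boldsymbol\beta_0\|\le L$ and $\|K(\cdot+u|\mathbf z)-K(\cdot|\mathbf z)\|_V\le L|u|$ for all $u$.

**Theorem 4** *Let $0<\alpha,\gamma\le1$, $\kappa=\alpha+\gamma>1$ and $j\ge2$. If $L$ is large enough and $c$ is small enough, then*

$$\inf_{\check\beta_j}\ \sup_{P\in\mathcal U}E|\check\beta_j-\beta_{0j}|\ \asymp\ r_n^*:=n^{-(\kappa-1)/(2\kappa+d)}.$$

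*Moreover, for $\theta_n>0$, covariate $j$ can be selected with error probability tending to zero uniformly over the laws in $\mathcal U$ with $\beta_{0j}=0$ or $|\beta_{0j}|\ge\theta_n$ if and only if $\theta_n/r_n^*\to\infty$.*

**Remark 3** *This is the rate of Stone (1980) for a first derivative of a $\kappa$-smooth regression function at a point. Although the quantile is exactly linear on the whole cube, observations far from $\mathbf z$ do not improve the rate.*

## 3. Examples

**Example 1.** Consider assumptions A1–A3 of WZL, with bounded covariates and conditionally independent censoring. They imply B1, and B3 with $a\equiv0$ and $b\equiv1$. Under B2, Theorem 1 with $\Omega=\{0\}$ gives selection consistency without their index model and without their assumptions A4–A6.

Their A3 can replace B2 here. The proof of Theorem 1(ii) uses B2 only to identify the limit points $\boldsymbol\beta^*$ of $\widehat{\boldsymbol\beta}$. Let $D_{\mathbf x}$ be the discrepancy for the conditional law of $(Y,\delta)$ given $\mathbf x$. It is bounded and continuous in $t$, so (A.4) and the uniform law of large numbers give $D_{\mathbf x}(\mathbf x^T\boldsymbol\beta^*)=0$ almost everywhere. This forces $\mathbf x^T\boldsymbol\beta^*=\mathbf x^T\boldsymbol\beta_0$ at almost every $\mathbf x$ for which $H$ and the density of $T$ are positive at the quantile. Their A3 then gives $\boldsymbol\beta^*=\boldsymbol\beta_0$.

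**Example 2.** Let $\mu$ be as in Theorem 2, and let $Z\subset\mathcal X$ be closed and nonempty. Take $a=\mathrm{dist}(\cdot,Z)^\alpha$ and $b=\mathrm{dist}(\cdot,Z)^\gamma$, with $0<\alpha+\gamma\le1$. A linear function is dominated by a multiple of $ab$ exactly when it vanishes on $Z$. Hence covariate $j$ is selectable if and only if the unit vector $\mathbf e_j$ lies in the span of $Z$. Two regular points that differ only in coordinate $j$ suffice for that covariate. For the whole coefficient vector, $p$ linearly independent regular points suffice and $p-1$ points never do.

**Example 3.** Let $x_2\in\{0,1\}$ indicate treatment, and let $x_3,\dots,x_p$, with $p\ge3$, be bounded with a joint density in each arm. Suppose the censoring law is Hölder continuous in the control arm, and no other regularity in $\mathbf x$ is assumed. Then $a\equiv1$, $b(\mathbf x)=x_2$, and $\mathcal V(ab)$ is spanned by $\mathbf e_2$. Every covariate except the treatment is selectable. If instead $b(\mathbf x)=x_2\|\mathbf x-\mathbf z\|^\gamma$ for one point $\mathbf z$ of the treated arm and any $\gamma>0$, the treatment is selectable too.

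## 4. Discussion

Within the classes $\mathcal P(a,b)$, selection consistency depends only on which linear functions fit under $ab$. Dimension reduction, global smoothness and an initial estimator with a known rate can all be dispensed with. The condition on hidden directions cannot be, even under light censoring.

The results concern what is possible for fixed $p$. Criterion (2.3) involves a grid search whose cost is exponential in $p$, and we make no claim about its finite-sample performance. The stronger assumptions of WZL also serve root-$n$ inference with a convex criterion, which we have not sought. We have not determined the minimax rate when an exponent exceeds one, nor treated classes defined by shape constraints.

## APPENDIX

We write $\lesssim$ for inequality up to a constant free of $n$, $\mathbf x$ and $\boldsymbol\beta$. Let $Q_{\mathbf x}$ and $Q_B$ be the laws of $(Y,\delta)$ given $\mathbf x$ and given $\mathbf x\in B$, and abbreviate $D_{Q_{\mathbf x}}$ to $D_{\mathbf x}$, and so on. Put

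$$\rho(Q,Q')=\max\Big\{\sup_t|H_Q(t)-H_{Q'}(t)|,\ \sup_t|N_Q(t)-N_{Q'}(t)|\Big\}.$$

The upper bounds rest on two lemmas.

**Lemma 1** *If $H_Q$ is continuous, then for every $Q'$,*

$$\sup_t|D_Q(t)-D_{Q'}(t)|\le\sup_t|R_Q(t)-R_{Q'}(t)|\le\{7+2|\log(1-\tau)|\}\,\rho(Q,Q').$$

**Proof.** The first inequality is immediate. Write $\rho=\rho(Q,Q')$, and mark the quantities for $Q'$ by primes. Since $|H^2-H'^2|\le2\rho$, it suffices to show that $|H^2\Lambda-H'^2\Lambda'|\le7\rho$ at each $t$.

Monotonicity of $H$ and $H'$ gives $H\Lambda\le1$ and $H'\Lambda'\le1$. If $\min\{H(t),H'(t)\}\le\rho$, then $H^2\Lambda$ and $H'^2\Lambda'$ both lie in $[0,2\rho]$. Otherwise $H(t)\le2H'(t)$, and

$$|\Lambda'(t)-\Lambda(t)|\le\int_{-\infty}^t\Big|\frac1{H'(u-)}-\frac1{H(u)}\Big|dN'(u)+\Big|\int_{-\infty}^t\frac{d(N'-N)}{H}\Big|\le\frac{\rho}{H(t)H'(t)}+\frac{2\rho}{H(t)},$$

where the second integral is bounded by integration by parts. Thus $H^2|\Lambda'-\Lambda|\le4\rho$. Finally, $|H'^2-H^2|\Lambda'\le3\rho H'\Lambda'\le3\rho$. ∎

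**Lemma 2** *Let $\mathbf x$ have any distribution on a set $B$, and let $T$ and $C$ be conditionally independent with continuous laws. Suppose there are continuous survival functions $S_0$ and $K_0$ such that $\sup_t|S(t|\mathbf x)-S_0(t)|\le\epsilon_1$ and $\|K(\cdot|\mathbf x)-K_0\|_V\le\epsilon_2$ on $B$. Let $Q$ be the pooled law of $(Y,\delta)$, and let $\bar S(t)=ES(t|\mathbf x)$. Then*

*(i) $|R_Q(t)-H_Q(t)^2\log\{(1-\tau)/\bar S(t)\}|\le6\epsilon_1\epsilon_2$ whenever $H_Q(t)>0$;*

*(ii) $D_Q(t)\le6\epsilon_1\epsilon_2+|\bar S(t)-(1-\tau)|/(1-\tau)$ for all $t$.*

**Proof.** Put $\bar K=EK(\cdot|\mathbf x)$, $H=H_Q$ and $\epsilon=2\epsilon_1\epsilon_2$. Note that $H\le\min(\bar S,\bar K)$. Since $E(S-\bar S)=0$,

$$|H-\bar S\bar K|=|E\{(S-\bar S)(K-K_0)\}|\le\epsilon.$$

For the same reason, the subdistribution of the censored observations is

$$dN^c=-E(S\,dK)=-\bar S\,d\bar K-d\nu,\qquad d\nu=E\{(S-\bar S)\,d(K-K_0)\},$$

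and $\nu$ has total variation at most $\epsilon$. Let $\Lambda^c(t)=\int_{-\infty}^tdN^c/H$. Then

$$|\Lambda^c(t)+\log\bar K(t)|=\Big|\int_{-\infty}^t\frac{H-\bar S\bar K}{H\bar K}\,d\bar K-\int_{-\infty}^t\frac{d\nu}H\Big|\le\frac{2\epsilon}{H(t)^2}.$$

By continuity, $\Lambda_Q+\Lambda^c=-\log H$. Hence

$$\Lambda_Q+\log\bar S=\log(\bar S\bar K/H)-(\Lambda^c+\log\bar K).$$

The first term on the right is at most $\epsilon/\min(H,\bar S\bar K)\le\epsilon/H^2$ in absolute value. This proves (i).

For (ii), use $\log y\le y-1$ and $H\le\bar S$. At points $u$ with $H(u)>0$, we get

$$H(u)^2\log\frac{1-\tau}{\bar S(u)}\le\{1-\tau-\bar S(t)\}_+\quad(u\le t),\qquad H(u)^2\log\frac{\bar S(u)}{1-\tau}\le\frac{\{\bar S(t)-1+\tau\}_+}{1-\tau}\quad(u\ge t).$$

Combining these with (i) gives (ii). ∎

For a point mass, Lemma 2 gives $R_{\mathbf x}(t)=H(t|\mathbf x)^2\log\{(1-\tau)/S(t|\mathbf x)\}$, and

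$$c^3\min(|t-\mathbf x^T\boldsymbol\beta_0|,c)\le D_{\mathbf x}(t)\le L|t-\mathbf x^T\boldsymbol\beta_0|/(1-\tau). \tag{A.1}$$

For the lower bound, evaluate $R_{\mathbf x}$ at the point of $[\mathbf x^T\boldsymbol\beta_0-c,\mathbf x^T\boldsymbol\beta_0+c]$ nearest to $t$. Then use B2 and the inequality $|\log y-\log y'|\ge|y-y'|$ on $(0,1]$.

**Proof of Theorem 1.**

Let $B_n(\mathbf x)$ be the cube containing $\mathbf x$, and let $n_B$ be the number of observations in cube $B$. Given the cube memberships, the pairs $(Y_i,\delta_i)$ in $B$ are independent with law $Q_B$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2my^2}$ the probability that an empirical distribution function from $m$ observations has uniform error above $y$. Apply it to $Y$, and to the variable equal to $Y$ if $\delta=1$ and to $+\infty$ otherwise. With probability at least $1-4n^{-3}$, every nonempty cube then has $\rho$-error at most $(2\log n/n_B)^{1/2}$. There are $O(n^{1/2})$ cubes meeting $\mathcal X$. The Cauchy–Schwarz inequality and the Borel–Cantelli lemma give

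$$\frac1n\sum_i\rho(\widehat Q_i,Q_{B_n(\mathbf x_i)})=O\{n^{-1/4}(\log n)^{1/2}\}\quad\text{a.s.} \tag{A.2}$$

The partitions are nested and generate the Borel sets. By martingale convergence, for $\mu$-almost every $\mathbf x$, the functions $H_{B_n(\mathbf x)}$ and $N_{B_n(\mathbf x)}$ converge to $H_{\mathbf x}$ and $N_{\mathbf x}$ at all rational $t$ and at $\pm\infty$. These functions are monotone and the limits are continuous, so the convergence is uniform. Bounded convergence, Hoeffding's inequality and the Borel–Cantelli lemma give

$$\frac1n\sum_i\rho(Q_{B_n(\mathbf x_i)},Q_{\mathbf x_i})\to0\quad\text{a.s.} \tag{A.3}$$

By Lemma 1, (A.2) and (A.3),

$$\zeta_n:=\frac1n\sum_i\sup_t|\widehat D_i(t)-D_{\mathbf x_i}(t)|\to0\quad\text{a.s.} \tag{A.4}$$

We work on the event of probability one where (A.2)–(A.4) hold and the empirical law $\mu_n$ of the covariates converges weakly to $\mu$. Let $\boldsymbol\beta_n$ be a point of $n^{-1}\mathbb Z^p$ nearest to $\boldsymbol\beta_0$.

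(i) Comparing $\widetilde{\boldsymbol\beta}$ with $\boldsymbol\beta_n$ and using (A.1), we obtain

$$c^3\int\min\{|\mathbf x^T(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)|,c\}\,d\mu_n\le2\zeta_n+O(1/n).$$

For $\epsilon>0$, the infimum of $\int\min(|\mathbf x^T\mathbf v|,c)\,d\mu_n$ over $\|\mathbf v\|\ge\epsilon$ is attained on the sphere $\|\mathbf v\|=\epsilon$. By equicontinuity it converges to the corresponding minimum for $\mu$, which is positive because $\mathcal X$ spans $R^p$. Hence $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|<\epsilon$ eventually.

(ii) We first show that $\widehat k$ stays bounded. Apply Lemma 2(ii) on $B_n(\mathbf x)$, with $S_0=S(\cdot|\mathbf x)$ and $K_0=K(\cdot|\mathbf x)$. By B3, $\epsilon_1\epsilon_2\lesssim a(\mathbf x)b(\mathbf x)+h_n^s$. By (2.1) and the density bound, $|\bar S(\mathbf x^T\boldsymbol\beta_n)-(1-\tau)|\lesssim h_n+1/n$. Therefore

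$$D_{B_n(\mathbf x)}(\mathbf x^T\boldsymbol\beta_n)\lesssim a(\mathbf x)b(\mathbf x)+h_n^s+1/n.$$

By Lemma 1, (A.2) and the assumption on $ab$, there is a fixed $k_0$ such that $\boldsymbol\beta_n\in\mathcal B_{n,k_0}$ for large $n$ and $\mathcal L_n(\boldsymbol\beta_n,k_0)=o(1/\log n)$. So eventually $\widehat k\le k_0$, and every coordinate of $\widehat{\boldsymbol\beta}$ has absolute value in $\{0\}\cup[1/k_0,k_0]$.

We next identify the limit points. Let $\widehat\omega$ attain the minimum in (2.3) at $(\widehat{\boldsymbol\beta},\widehat k)$. By (A.1) and (A.4),

$$\int\big[c^3\min\{|\mathbf x^T(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)|,c\}-k_0\widehat\omega(\mathbf x)\big]_+d\mu_n\le\frac1{\log n}+\zeta_n\to0.$$

Every subsequence has a further subsequence along which $\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\to\mathbf v$ and $\widehat\omega\to\omega\in\Omega$ uniformly. The limiting integrand is continuous and has $\mu$-integral zero, so $c^3\min(|\mathbf x^T\mathbf v|,c)\le k_0\omega(\mathbf x)$ on $\mathcal X$. As $\mathcal X$ is bounded, $\mathbf v\in\mathcal V(\omega)$, and hence $v_j=0$. Thus $\widehat\beta_j\to\beta_{0j}$. Since nonzero values of $|\widehat\beta_j|$ are eventually at least $1/k_0$, the selection statement follows. ∎

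**A family of laws for the lower bounds.**

Fix $0<\lambda<1$. Let $f_1,g_1,f_2,f_3,g_2$ be infinitely differentiable densities supported in $[-4,-3]$, $[-3,-2]$, $[-2,-1]$, $[-1,1]$ and $[1,2]$, respectively. Choose $f_3$ so that its survival function equals $(1-\tau)(1-t)/(1-\tau/2)$ near $t=0$. Call $(\phi,\psi,\boldsymbol\beta)$ *admissible* if $\phi$ and $\psi$ are continuous on $\mathcal X$ and

$$|\phi|\le\eta a,\qquad|\psi|\le\eta b,\qquad\|\boldsymbol\beta\|\le\eta, \tag{A.5}$$

where $\eta>0$ is a small constant. Put

$$\sigma_1=(1-\tau/4)e^{\phi},\qquad\sigma_2=\frac{1-\tau/2}{1-\mathbf x^T\boldsymbol\beta},\qquad\sigma_3=(1-\lambda)e^{\psi}(1-\mathbf x^T\boldsymbol\beta).$$

Under $P_{\phi,\psi,\boldsymbol\beta}$, the covariate has law $\mu$, and $T$ and $C$ are conditionally independent with respective densities

$$(1-\sigma_1)f_1+(\sigma_1-\sigma_2)f_2+\sigma_2f_3\qquad\text{and}\qquad(1-\sigma_3)g_1+\sigma_3g_2.$$

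For small $\eta$, all five weights are bounded away from zero and the censoring rate is at most $2\lambda$. Near $t=0$,

$$S(t|\mathbf x)=(1-\tau)(1-t)/(1-\mathbf x^T\boldsymbol\beta).$$

So (2.1), B1 and B2 hold with $\boldsymbol\beta_0=\boldsymbol\beta$. Assumption B3 holds because

$$|\phi(\mathbf x')-\phi(\mathbf x)|\le\eta\{2a(\mathbf x)+|a(\mathbf x')-a(\mathbf x)|\}$$

and $a$ is Hölder continuous, and likewise for $\psi$. Thus $P_{\phi,\psi,\boldsymbol\beta}\in\mathcal P(a,b)$. For small $\lambda$ it lies in the restricted class of Theorem 2.

Given $\mathbf x$, the pair $(Y,\delta)$ has density

$$\delta\{(1-\sigma_1)f_1+\sigma_3(\sigma_1-\sigma_2)f_2+\sigma_3\sigma_2f_3\}+(1-\delta)\sigma_1(1-\sigma_3)g_1.$$

This is affine in $(\sigma_1,\sigma_2\sigma_3,\sigma_1\sigma_3)$, and so is a fixed affine function of

$$\Theta=\big(e^\phi,\ e^\psi,\ e^{\phi+\psi}(1-\mathbf x^T\boldsymbol\beta)\big). \tag{A.6}$$

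For any triple of functions $\Theta$ that yields a density in this way, let $P[\Theta]$ be the resulting law of $(\mathbf x,Y,\delta)$. Below, $P^n$ denotes the law of the observed sample.

**Lemma 3** *Let $m$ be continuous with $|m|\le ab$, and let $\epsilon>0$ satisfy $4\epsilon\max(a,b)\le1$ on $\mathcal X$. Given continuous $\phi$ and $\psi$, there are continuous $\phi_{\boldsymbol\xi}$ and $\psi_{\boldsymbol\xi}$, $\boldsymbol\xi\in R^p$, with*

$$|\phi_{\boldsymbol\xi}-\phi|\le4\epsilon a,\qquad|\psi_{\boldsymbol\xi}-\psi|\le4\epsilon b,$$

*that have the following property. Suppose $\mu$ is atomless and every $(\phi_{\boldsymbol\xi},\psi_{\boldsymbol\xi},\boldsymbol\beta)$ is admissible. Then, for each $n$, $P[\Theta^*]^n$ is a limit in total variation of mixtures over $\boldsymbol\xi$ of $P^n_{\phi_{\boldsymbol\xi},\psi_{\boldsymbol\xi},\boldsymbol\beta}$, where*

$$\Theta^*=\big(e^\phi,\ e^\psi,\ e^{\phi+\psi}(1-\mathbf x^T\boldsymbol\beta)(1+\epsilon^2m/2)\big).$$

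**Proof.** Let $w=m/(a+b)$, with $w=0$ where $a+b=0$. Then $|w|\le\min(a,b)$, so $w$ is continuous. With the phase $\vartheta=\boldsymbol\xi^T\mathbf x$, define

$$U=w\cos\vartheta+a\sin\vartheta,\qquad W=b\cos\vartheta+w\sin\vartheta,$$

$$\phi_{\boldsymbol\xi}=\phi+\log(1+\epsilon U),\qquad\psi_{\boldsymbol\xi}=\psi+\log(1+\epsilon W).$$

The stated bounds follow from $|U|\le2a$, $|W|\le2b$, and $|\log(1+y)|\le2|y|$ for $|y|\le1/2$.

Over a period of $\vartheta$, the averages of $U$, $W$ and $UW$ are $0$, $0$ and $w(a+b)/2=m/2$. By (A.6), the conditional density of one observation is a trigonometric polynomial of degree at most two in $\vartheta$, and its constant term is the conditional density under $P[\Theta^*]$.

The likelihood of the sample is therefore a finite sum of terms $c_{\mathbf l}\exp(\mathrm i\,\boldsymbol\xi^T\sum_il_i\mathbf x_i)$, with $\mathbf l\in\{-2,\dots,2\}^n$. The coefficients are integrable functions of the data, free of $\boldsymbol\xi$, and $c_{\mathbf 0}$ is the likelihood under $P[\Theta^*]^n$. Averaging over $\boldsymbol\xi\sim N(\mathbf 0,M^2I)$ replaces each exponential by $\exp(-M^2\|\sum_il_i\mathbf x_i\|^2/2)$. Since $\mu$ is atomless, $\sum_il_i\mathbf x_i\ne\mathbf 0$ almost surely when $\mathbf l\neq\mathbf 0$. Letting $M\to\infty$ and using dominated convergence completes the proof. ∎

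**Proof of Theorem 2.**

Scale $\mathbf v$ so that $|\mathbf x^T\mathbf v|\le ab$. Consider the pairs $(\phi,\psi)$ of continuous functions such that $|\phi|\le Ma$ and $|\psi|\le Mb$ for some $M\ge0$. With the least such $M$ as norm, they form a Banach space. Let $\mathcal O$ be its open ball of radius $\eta$ about zero. The map $(\phi,\psi)\mapsto P^n_{\phi,\psi,\mathbf 0}$ is continuous in total variation. Hence the sets

$$F_{k,l}=\{(\phi,\psi)\in\mathcal O:\ P^n_{\phi,\psi,\mathbf 0}(j\in\widehat{\mathcal A}_n)\le\pi-1/l\ \text{ for all }n\ge k\},\qquad k,l\ge1,$$

are closed in $\mathcal O$.

Suppose (2.4) fails for every $P_{\phi,\psi,\mathbf 0}$. Then these sets cover $\mathcal O$. By Baire's theorem, some $F_{k,l}$ contains a ball, with center $(\phi,\psi)$, say. Apply Lemma 3 with $\boldsymbol\beta=\mathbf 0$ and $m=-\mathbf x^T\mathbf v$. Take $\epsilon$ so small that $4\epsilon$ is less than the radius of that ball and $\epsilon^2\|\mathbf v\|/2\le\eta$.

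Every $(\phi_{\boldsymbol\xi},\psi_{\boldsymbol\xi})$ lies in $F_{k,l}$, so

$$P[\Theta^*]^n(j\in\widehat{\mathcal A}_n)\le\pi-1/l\qquad\text{for all }n\ge k.$$

By (A.6), $P[\Theta^*]$ is the observed law under $P_{\phi,\psi,\epsilon^2\mathbf v/2}$. This is one fixed law in the class, and its $j$th coefficient is nonzero. It violates (2.4), contrary to the hypothesis. ∎

**Proof of Theorem 3.**

(i) The family $\Omega$ is compact, being a continuous image of $\mathcal X$. For $\alpha+\gamma>1$, the function $r^{\alpha+\gamma}$ is bounded by a multiple of $\ell(r)$ on $[0,\sqrt d\,]$. Suppose $|\mathbf x^T\mathbf v|\le M\ell(\|\mathbf x-\mathbf z\|)$ on $\mathcal X$. Then $\mathbf z^T\mathbf v=0$. Moving a small distance $r$ from $\mathbf z$ within the cube along coordinate $j\ge2$ gives $|v_j|\le M\ell(r)/r\to0$. So all slopes vanish, and then $v_1=0$. Theorem 1(ii) thus applies to every $j$.

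(ii) Apply Theorem 2 to the covariate $(1,x_j)$, with envelopes $|x_j-z_j|^\alpha$ and $|x_j-z_j|^\gamma$. The vector $(-z_j,1)$ is a hidden direction, because $|x_j-z_j|\le|x_j-z_j|^{\alpha+\gamma}$. Now append the other covariates by drawing them from $\mu$ given $x_j$, independently of $(T,C)$. The resulting laws belong to $\mathcal P_{\mathbf z}(\alpha,\gamma)$ and depend on $\mathbf x$ only through $x_j$. A consistent rule for them would give a consistent randomized rule for the reduced problem, which is impossible.

(iii) Increasing the exponents shrinks the class, so we may assume $\alpha,\gamma>0$. Let $\mathcal M$ be the set of $(\mathbf z,\phi,\psi,\boldsymbol\beta)$ such that $(\phi,\psi,\boldsymbol\beta)$ is admissible for the envelopes centered at $\mathbf z$. One $\eta$ serves for all $\mathbf z$. With the uniform norm on $\phi$ and $\psi$, $\mathcal M$ is a complete metric space.

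For each $n$, the probability $P^n_{\phi,\psi,\boldsymbol\beta}(|\check\beta_j-\beta_j|\le r_n)$ is upper semicontinuous on $\mathcal M$. If the assertion fails, its lower limit in $n$ is positive at every point. Baire's theorem then gives integers $k,l\ge1$ and a nonempty open set $\mathcal O\subset\mathcal M$ on which

$$P^n_{\phi,\psi,\boldsymbol\beta}(|\check\beta_j-\beta_j|\le r_n)\ge1/l\qquad\text{for all }n\ge k. \tag{A.7}$$

Take a point of $\mathcal O$. Multiply $\phi$ and $\psi$ by a continuous cutoff that vanishes near $\mathbf z$, and shrink $\phi$, $\psi$ and $\boldsymbol\beta$ slightly. Since $\alpha,\gamma>0$, the change can be made arbitrarily small. We obtain $(\mathbf z,\phi,\psi,\boldsymbol\beta)\in\mathcal O$ such that $\phi=\psi=0$ near $\mathbf z$ and (A.5) holds with a constant smaller than $\eta$.

Outside any neighborhood of $\mathbf z$, the ratio $\|\mathbf x-\mathbf z'\|/\|\mathbf x-\mathbf z\|$ tends uniformly to 1 as $\mathbf z'\to\mathbf z$. We can therefore choose distinct $\mathbf z_0,\dots,\mathbf z_l$ such that each $(\mathbf z_i,\phi,\psi,\boldsymbol\beta)$ lies in $\mathcal O$ and still satisfies (A.5) with a constant smaller than $\eta$.

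Let $J$ be a continuous function equal to $i$ near $\mathbf z_i$, for each $i$. For $\epsilon,\theta>0$, put

$$\boldsymbol\beta^{(i)}=\boldsymbol\beta+i\theta\mathbf e_j,\qquad m_i(\mathbf x)=\frac{2\theta\{i-J(\mathbf x)\}x_j}{\epsilon^2(1-\mathbf x^T\boldsymbol\beta^{(i)})}.$$

Choose $\epsilon$ small, and then $\theta$ small. Since $m_i$ vanishes near $\mathbf z_i$, we have $|m_i|\le\|\mathbf x-\mathbf z_i\|^{\alpha+\gamma}$. Lemma 3 applies with the envelopes centered at $\mathbf z_i$, and all the points $(\mathbf z_i,\phi_{\boldsymbol\xi},\psi_{\boldsymbol\xi},\boldsymbol\beta^{(i)})$ lie in $\mathcal O$. The limit has

$$\Theta^*=\big(e^\phi,\ e^\psi,\ e^{\phi+\psi}\{1-\mathbf x^T\boldsymbol\beta-\theta J(\mathbf x)x_j\}\big),$$

which is the same for every $i$. By (A.7), each of the $l+1$ events $\{|\check\beta_j-\beta_j-i\theta|\le r_n\}$ has probability at least $1/l$ under $P[\Theta^*]^n$ for $n\ge k$. These events are disjoint once $r_n<\theta/2$, a contradiction. ∎

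**Proof of Theorem 4.**

We first prove the upper bound. Let $h=n^{-1/(2\kappa+d)}$. Take a cube of side $h$ in $\mathcal X$ that contains $\mathbf z$, and split it into $4^d$ equal subcubes $B$. Let $Q_{B,\boldsymbol\beta}$ be the law of $(Y-\mathbf x^T\boldsymbol\beta,\delta)$ given $\mathbf x\in B$, and put

$$\Psi(\boldsymbol\beta)=\max_BD_{Q_{B,\boldsymbol\beta}}(0).$$

Let $\widehat\Psi$ be the empirical version, with empty subcubes contributing zero. Let $\check{\boldsymbol\beta}$ minimize $\widehat\Psi$ over the points of $n^{-1}\mathbb Z^p$ in the ball $\|\boldsymbol\beta\|\le L+\sqrt p$. All $\boldsymbol\beta$ below lie in this ball.

The sets $\{y-\mathbf x^T\boldsymbol\beta\le t\}$ and their intersections with $\{\delta=1\}$ form VC classes. Their expected uniform empirical error from $m$ observations is therefore $O(m^{-1/2})$, whatever the law (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The subcube counts are binomial with means of order $nh^d$. By Lemma 1,

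$$E\sup_{\boldsymbol\beta}|\widehat\Psi(\boldsymbol\beta)-\Psi(\boldsymbol\beta)|\lesssim(nh^d)^{-1/2}=h^\kappa. \tag{A.8}$$

Apply Lemma 2 to the residual times $T-\mathbf x^T\boldsymbol\beta$ and $C-\mathbf x^T\boldsymbol\beta$, taking their laws at $\mathbf z$ as references. The definition of $\mathcal U$ gives $\epsilon_1\lesssim h^\alpha+h$ and $\epsilon_2\lesssim h^\gamma+h$, so $\epsilon_1\epsilon_2\lesssim h^\kappa$. Lemma 2(ii) yields

$$\Psi(\boldsymbol\beta)\lesssim h^\kappa+\|\boldsymbol\beta-\boldsymbol\beta_0\|. \tag{A.9}$$

Now put $\mathbf v=\boldsymbol\beta-\boldsymbol\beta_0$ and $u=(h/4)\sum_{i\ge2}|v_i|$. For large $n$, $2u\le c$. The range of $\mathbf x^T\mathbf v$ has length $4u$ on the cube and length $u$ on each subcube. So on some corner subcube $B$, either $\mathbf x^T\mathbf v\ge u$ throughout or $\mathbf x^T\mathbf v\le-u$ throughout.

In the first case, take $t=u-\inf_B\mathbf x^T\mathbf v\le0$. Then $t+\mathbf x^T\mathbf v\in[u,2u]$ on $B$. By B2, the pooled residual law has $H(t)\ge c$ and $\bar S(t)\le1-\tau-cu$. Lemma 2(i) gives $R(t)\ge c^3u-O(h^\kappa)$. In the second case, $t=-u-\sup_B\mathbf x^T\mathbf v\ge0$ gives $-R(t)\ge c^3u-O(h^\kappa)$ in the same way. Thus

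$$h|\beta_j-\beta_{0j}|\lesssim\Psi(\boldsymbol\beta)+h^\kappa. \tag{A.10}$$

Compare $\check{\boldsymbol\beta}$ with the grid point nearest to $\boldsymbol\beta_0$. By (A.8)–(A.10), $E|\check\beta_j-\beta_{0j}|\lesssim h^{\kappa-1}=r_n^*$ uniformly on $\mathcal U$. If $\theta_n/r_n^*\to\infty$, Markov's inequality shows that thresholding $|\check\beta_j|$ at $\theta_n/2$ is uniformly consistent.

We next prove the lower bound. Use the family above with $\lambda=1/2$, $a=\|\cdot-\mathbf z\|^\alpha$ and $b=\|\cdot-\mathbf z\|^\gamma$. It lies in $\mathcal U$ when $L$ is large and $c$ is small. Fix $\epsilon\le\eta/4$ small enough for Lemma 3, and fix any $M>0$. Put $\theta=Mr_n^*$, and define $\boldsymbol\beta^{(1)}$ by $\mathbf x^T\boldsymbol\beta^{(1)}=\theta(x_j-z_j)$. For large $n$, $(0,0,\boldsymbol\beta^{(1)})$ is admissible.

Let $m$ be $-2\theta(x_j-z_j)/\epsilon^2$ truncated to $[-\|\mathbf x-\mathbf z\|^\kappa,\|\mathbf x-\mathbf z\|^\kappa]$. By Lemma 3 with $\phi=\psi=0$ and $\boldsymbol\beta=\mathbf 0$, the law $P[\Theta^*]^n$ with $\Theta^*=(1,1,1+\epsilon^2m/2)$ is a limit of mixtures of sample laws from $\mathcal U$ with $\beta_{0j}=0$.

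No truncation occurs when $\|\mathbf x-\mathbf z\|\ge r:=(2\theta/\epsilon^2)^{1/(\kappa-1)}$. Hence $\Theta^*$ equals the triple (A.6) of $P_{0,0,\boldsymbol\beta^{(1)}}$ outside the ball of radius $r$ about $\mathbf z$, and differs from it by at most $\theta r$ inside. The four weights in the observed density are bounded below, so

$$n\chi^2\big(P[\Theta^*],P_{0,0,\boldsymbol\beta^{(1)}}\big)\lesssim n\theta^2r^{d+2}\lesssim M^{(2\kappa+d)/(\kappa-1)}.$$

This also bounds the Kullback–Leibler divergence $\Delta$ between the two sample laws. The error probabilities of any test between them sum to at least $e^{-\Delta}/2$ (Tsybakov, 2009, Lemma 2.6).

Consequently, for each $M$, the maximal error probability in deciding between $\beta_{0j}=0$ and $\beta_{0j}=Mr_n^*$ on $\mathcal U$ stays bounded away from zero. Taking $M=1$ gives the lower bound for estimation. If $\theta_n\le Mr_n^*$ along a subsequence, the same bound rules out uniformly consistent selection. ∎

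## References

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

Boeken, P., Skapinakis, E., Genin, K. & Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Dembo, A. & Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* **22**, 106–117.

Devroye, L. & Lugosi, G. (2002). Almost sure classification of densities. *Journal of Nonparametric Statistics* **14**, 675–698.

Leng, C. & Tong, X. (2013). A quantile regression estimator for censored data. *Bernoulli* **19**, 344–361.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**, 1269–1283.

Peng, L. & Huang, Y. (2008). Survival analysis with quantile regression models. *Journal of the American Statistical Association* **103**, 637–649.

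Portnoy, S. (2003). Censored regression quantiles. *Journal of the American Statistical Association* **98**, 1001–1012.

Ritov, Y. & Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* **18**, 925–938.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Shows, J. H., Lu, W. & Zhang, H. H. (2010). Sparse estimation and inference for censored median regression. *Journal of Statistical Planning and Inference* **140**, 1903–1917.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* **8**, 1348–1360.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

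Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang, H. J. & Wang, L. (2009). Locally weighted censored quantile regression. *Journal of the American Statistical Association* **104**, 1117–1128.

Wang, H. J., Zhou, J. & Li, Y. (2013). Variable selection for censored quantile regression. *Statistica Sinica* **23**, 145–167.

Zheng, Q., Peng, L. & He, X. (2018). High dimensional censored quantile regression. *Annals of Statistics* **46**, 308–343.
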